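# Multitask Online Learning: When the Neighbors Keep Changing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multitask online convex optimization on a network that changes over time, where the active agent can only fetch from and send to its current neighbors. For a fixed regular network with $N$ agents, neighborhoods of size $k$, and local task variance $\sigma^2$, Achddou, Cesa-Bianchi and Laforgue obtained regret $\widetilde O\big(\sqrt{NT(1/k+\sigma^2)}\big)$ and left changing networks open. We show that if the network goes through $S$ configurations, then for $N\ge 2k^2$ and large $T$ the minimax regret is, up to universal constants,
$$\sqrt{NT\,\min\big\{1,\ 1/k+\sigma^2\min(S,\ k\log_kN)\big\}}\,.$$
Thus a number of changes independent of $T$ can erase the whole benefit of cooperation. If neighboring tasks are instead within distance $\Delta$, the last term becomes $\Delta^2\min(S,\log_kN)$, and even unlimited rewiring costs only a logarithmic factor. The lower bounds hold when all graphs are known in advance. They are matched by one deterministic decentralized algorithm that knows neither the graphs, nor $S$, nor the task similarity.

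## 1 INTRODUCTION

Phones, vehicles and mobile sensors each learn a model of their own, and they can learn faster by talking to nearby devices that face similar problems. These devices also move. What an agent has told its neighbors may be out of reach the next time it has to predict. This work measures how much of the benefit of cooperation survives such changes.

If $N$ agents learn in isolation, their total regret after $T$ activations is of order $\sqrt{NT}$. Achddou et al. (2024a) place the agents on a fixed graph and let the active agent read from its neighbors before predicting and write to them afterwards. When every neighborhood contains $k$ agents whose tasks have variance at most $\sigma^2$, they obtain regret
$$\widetilde O\Big(\sqrt{NT\,(1/k+\sigma^2)}\Big),\tag{1}$$
together with a matching lower bound. Time-varying networks are the first of the extensions they leave open. It is natural to hope that (1) persists as long as every graph in the sequence satisfies their hypothesis.

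We show that it does not, and we find the rate that replaces it. The table gives the squared minimax regret divided by $NT$, up to universal constants and truncation at 1. The precise conditions are in Corollary 8.

| Similarity of neighbors | Fixed graph | $S$ successive graphs | Unlimited changes |
|---|---|---|---|
| Variance at most $\sigma^2$ | $\frac1k+\sigma^2$ | $\frac1k+\sigma^2\min(S,k\log_kN)$ | $\frac1k+\sigma^2k\log_kN$ |
| Distance at most $\Delta$ | $\frac1k+\Delta^2$ | $\frac1k+\Delta^2\min(S,\log_kN)$ | $\frac1k+\Delta^2\log_kN$ |

The two notions of similarity give the same rate on a fixed graph, but they separate polynomially on a changing one. For $N=2k^2$ and $\sigma^2=1/k$, the minimax regret rises from $N^{1/4}\sqrt T$ to $\sqrt{NT}$ after fewer than $k$ changes, however large $T$ is. Under the distance assumption on networks of the same size, arbitrarily many changes cost only a constant factor.

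The lower bounds (Theorem 6) let the network run through the coordinate directions of a Hamming graph. To match them, we must show that the cost of rewiring stops growing with $S$, even though every neighborhood may be new in every round. Our algorithm `Landmark` (Theorem 4) achieves this by storing differences between tasks in a form that new neighbors can reuse. An adaptive variant (Theorem 7) attains every entry of the table simultaneously.

### 1.1 Related works

We group earlier work by the comparator it uses, and then credit the techniques we borrow. We know of no earlier minimax bound for multitask regret on changing networks.

**Single-task.** Cesa-Bianchi et al. (2020) study asynchronous agents that share feedback with their neighbors on a fixed graph. Hsieh et al. (2022) allow general information patterns and bound the regret in terms of delays. Gatmiry and Schneider (2024) determine the optimal regret for known transitive patterns. Their lower bounds show the same random signal in rounds that cannot observe one another, an idea we also use. With a single task, the cost studied here is absent: set $\sigma=0$ in the table.

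**Multitask.** Cavallanti et al. (2010) and Cesa-Bianchi et al. (2022) exploit task similarity under unrestricted communication. The closest work is Achddou et al. (2024a). We take from it the protocol, both similarity measures, and the idea of averaging learners hosted by the neighbors. Changing graphs appear in Mortaheb and Ulukus (2022), where the learner chooses them, and in Bhuyan et al. (2024), where they define dissimilarity penalties in the objective.

**Distributed online optimization.** Here all agents compete with a common minimizer of a global loss. Dynamic and random networks are treated by Hosseini et al. (2016) and Achddou et al. (2024b), among others, and the bounds depend on how quickly the network mixes. Our graphs need not be connected, even over time.

**Techniques.** We bound a number of mixing steps by the entropy of a random walk, as is done for cut-matching games (Khandekar et al., 2007; Haeupler et al., 2022). Lemma 2 was inspired by the Markov type of Hilbert space (Ball, 1992) and by the union bound for products of projections (Gao, 2015).

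## 2 PROBLEM SETTING

This section describes the protocol and recalls the known bounds for a fixed graph.

**Setting.** There are $N\ge2$ agents and a sequence $G_1,\dots,G_T$ of undirected graphs on $[N]$. Let $\mathcal N_i(t)$ be the neighborhood of $i$ in $G_t$, including $i$. The decision set $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$. The losses $\ell_t$ are convex, and the observed subgradients have norm at most 1. Round $t$ proceeds as follows.

1. Each agent sees its own neighborhood in $G_t$, and one agent $i_t$ is activated.
2. Agent $i_t$ *fetches* messages from $\mathcal N_{i_t}(t)$.
3. It plays $x_t\in\mathcal X$, pays $\ell_t(x_t)$, and observes $g_t\in\partial\ell_t(x_t)$.
4. It *sends* messages to $\mathcal N_{i_t}(t)$.

The content of messages is unrestricted, and there is no other communication. For a comparator $U\in\mathbb R^{N\times d}$ with rows $u_i\in\mathcal X$, the multitask regret is
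$$R_T(U)=\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_{i_t})\big)\le\sum_{t=1}^T\langle g_t,x_t-u_{i_t}\rangle .\tag{2}$$
All our upper bounds apply to the right-hand side of (2), for every sequence of graphs, activations and gradients.

An *epoch* is a maximal interval on which $G_t$ is constant, and $S$ bounds the number of epochs. The sequence is *regular with size $k$* if $|\mathcal N_i(t)|=k\ge2$ for all $i,t$. Let $\bar u_j(t)$ be the mean of the $u_i$ over $\mathcal N_j(t)$. We measure task similarity by
$$\Delta=\max_{t,\ j,\ i\in\mathcal N_j(t)}\|u_i-u_j\|,\qquad \sigma_{\max}^2=\max_{t,j}\ \frac1{k-1}\sum_{i\in\mathcal N_j(t)}\|u_i-\bar u_j(t)\|^2,$$
the second being used only for regular sequences.

**Preliminaries.** The following result is our point of comparison. It is not used in the proofs.

**Theorem 1** (Achddou et al., 2024a). *Let $G$ be a fixed graph with domination number $\gamma$ and largest neighborhood size $N_{\max}$. Regret $\widetilde O\big(\sqrt{(1+\Delta^2(N_{\max}-1))\gamma T}\big)$ is achievable. If $G$ is regular with size $k$, so is (1) with $\sigma=\sigma_{\max}$. Here $\widetilde O$ hides logarithmic factors in $N$.*

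One definition lets us treat regular graphs and dominating sets together.

**Definition 1.** A vector $z\in[0,1]^N$ is *dominating* if $\sum_{j\in\mathcal N_i(t)}z_j\ge1$ for all $i,t$. For such a vector, let
$$Z=\sum_jz_j,\qquad \Lambda=\frac{\ln N}{\ln(1+N/Z)},\qquad w_{ij}(t)=\frac{z_j\,\mathbb I\{j\in\mathcal N_i(t)\}}{\sum_{j'\in\mathcal N_i(t)}z_{j'}}\le z_j,$$
$$\delta^2=\max_t\sum_jw_{i_tj}(t)\,\|u_{i_t}-u_j\|^2\le\Delta^2 .$$

If all neighborhoods have at least $k$ members, one can take $z\equiv1/k$. If a set of $N/k$ agents dominates every $G_t$, one can take its indicator. In both cases $Z=N/k$ and $\Lambda\le\log_kN$. For regular sequences with $z\equiv1/k$,
$$\delta^2\le\max_{t,i}\Big(\|u_i-\bar u_i(t)\|^2+\frac1k\sum_{j\in\mathcal N_i(t)}\|u_j-\bar u_i(t)\|^2\Big)\le k\,\sigma_{\max}^2 .\tag{3}$$
In our algorithms, agent $j$ knows $z_j$, $Z$, $N$ and $T$. We write $\eta_0=\sqrt{Z/T}$ and use the convention $0/0=0$.

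We enforce the constraint $x_t\in\mathcal X$ by a known reduction (Cutkosky and Orabona, 2018; Cutkosky, 2020). To *propose* $y_t\in\mathbb R^d$ means to play $x_t=y_t/\max(1,\|y_t\|)$ and then set
$$\tilde g_t=\begin{cases}g_t-\langle g_t,x_t\rangle x_t&\text{if }\|y_t\|>1\text{ and }\langle g_t,x_t\rangle<0,\\ g_t&\text{otherwise.}\end{cases}$$
As checked in Appendix A, this gives
$$\|\tilde g_t\|\le1\qquad\text{and}\qquad\langle g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-u\rangle\quad\text{for all }u\in\mathcal X.\tag{4}$$

## 3 ALGORITHM AND ANALYSIS

We first present `Landmark`, whose regret does not depend on $S$. We then treat networks that change rarely, and finally state lower bounds matching both results.

On a fixed graph, an agent can average the models of its neighbors and add a private correction of size $\delta$. When the neighbors change, the correction becomes obsolete. `Landmark` instead expresses corrections relative to third parties. For any agent $a$, which we call a *landmark*,
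$$u_i=u_j+(u_i-u_a)-(u_j-u_a).\tag{5}$$
Hence $i$ can use the model of a neighbor $j$ it has never met, provided they have a landmark in common.

Each agent $j$ has a fixed *mass* $m_j=1+Nz_j/Z$ and stores:

- an estimate $v_j$ of $u_j$;
- a probability distribution $p_j$ over landmarks $a\in[N]$;
- an estimate $f_j(a)$ of $u_j-u_a$, for each $a$ in the support of $p_j$.

When the active agent $i$ shares too few landmarks with its neighbors, it performs a *mixing step*. Write $w_j=w_{ij}(t)$, let $\mathbf 1_j$ be the $j$-th basis vector of $\mathbb R^N$, and set
$$Q=\tfrac12\sum_jw_j(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top,\qquad M=\operatorname{diag}(m_j),\qquad W=M-Q .$$
The matrix $Q$ is a Laplacian with diagonal entries at most $1/2$, so $0\preceq Q\preceq I\preceq M$. The matrix $W$ is symmetric and entrywise nonnegative, with row sums $m_j$. The mixing step replaces $(p,f)$ by $(p',f')$, where
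$$m_jp'_j(a)=\sum_{j'}W_{jj'}\,p_{j'}(a),\qquad m_jp'_j(a)f'_j(a)=\sum_{j'}W_{jj'}\,p_{j'}(a)f_{j'}(a).\tag{6}$$
This reads and modifies only the states of agents in $\mathcal N_i(t)$.

> **Algorithm 1: `Landmark`**
>
> **Requires:** a dominating vector $z$ and a learning rate $\eta>0$.
>
> **Init:** for every $j$, set $v_j=0$, $p_j(j)=1$ and $f_j(j)=0$.
>
> In round $t$, the agent $i=i_t$ does the following, with $j$ ranging over $\mathcal N_i(t)$.
>
> 1. Fetch $(z_j,v_j,p_j,f_j)$ from each $j$.
> 2. Compute $\omega(j,a)=\min\{w_jp_i(a),\,m_jp_j(a)\}$ and $\rho=\sum_{j,a}\omega(j,a)$. If $\rho<1/2$, apply (6) once and recompute $\omega$ and $\rho$.
> 3. Set $\pi=\omega/\rho$. Propose $y_t=\sum_{j,a}\pi(j,a)\big(v_j+f_i(a)-f_j(a)\big)$ and obtain $\tilde g_t$.
> 4. Let $\pi_j=\sum_a\pi(j,a)$. Let $c_j(a)=-\pi(j,a)$ for $j\ne i$, and $c_i(a)=\sum_{j\ne i}\pi(j,a)$. For $a$ in the support of $p_j$, let $\phi_j(a)=\frac1{m_j}\Big(\frac{c_j(a)}{p_j(a)}-\frac12\sum_bc_j(b)\Big)$.
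> 5. Update $v_j\leftarrow v_j-\eta_0(\pi_j/z_j)\,\tilde g_t$ and $f_j(a)\leftarrow f_j(a)-\eta\,\phi_j(a)\,\tilde g_t$. Send each $j$ its new state.

Mixing hands an estimate of $u_{j'}-u_a$ to an agent that needs $u_j-u_a$, so it introduces errors. The central fact is that these errors accumulate only through their squares. Define
$$\varepsilon_j(a)=f_j(a)-(u_j-u_a),\qquad\bar\varepsilon_j=\sum_ap_j(a)\varepsilon_j(a),$$
$$\Phi_1=\sum_{j,a}m_jp_j(a)\|\varepsilon_j(a)\|^2,\qquad\Phi_2=\sum_jm_j\|\bar\varepsilon_j\|^2,\qquad\Phi=\Phi_1+\Phi_2 .$$

**Lemma 2.** *A mixing step increases $\Phi$ by at most $2\delta^2$.*

*Proof.* Let $E$ be the matrix with rows $\bar\varepsilon_j$, and use the Frobenius inner product for matrices. By (6),
$$m_jp'_j(a)\,\varepsilon'_j(a)=\sum_{j'}W_{jj'}\,p_{j'}(a)\big(\varepsilon_{j'}(a)+u_{j'}-u_j\big).\tag{7}$$
We have $\sum_jW_{jj'}(u_{j'}-u_j)=(QU)_{j'}$ and $\sum_{j,j'}W_{jj'}\|u_j-u_{j'}\|^2=2\langle U,QU\rangle$. Jensen's inequality applied to (7) therefore gives
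$$\Phi_1'\le\sum_{j,j',a}W_{jj'}\,p_{j'}(a)\|\varepsilon_{j'}(a)+u_{j'}-u_j\|^2=\Phi_1+2\langle E,QU\rangle+2\langle U,QU\rangle .$$
Summing (7) over $a$ gives $E'=E-M^{-1}Q(E+U)$. Since $QM^{-1}Q\preceq Q^2\preceq Q$,
$$\Phi_2'\le\Phi_2-2\langle E,Q(E+U)\rangle+\langle E+U,Q(E+U)\rangle=\Phi_2-\langle E,QE\rangle+\langle U,QU\rangle .$$
Adding the two bounds,
$$\Phi'-\Phi\le4\langle U,QU\rangle-\langle E-U,Q(E-U)\rangle\le2\sum_jw_j\|u_i-u_j\|^2\le2\delta^2.\qquad\square$$

### 3.1 Arbitrary Changes

A mixing step moves landmarks to agents where they were rare, which raises the entropy of the distributions $p_j$. Entropy is bounded, so no adversary can force many such steps.

**Lemma 3.** *At the end of step 2, $\rho\ge1/2$. For any sequence of graphs and activations, the total number of mixing steps is at most $160N\Lambda$.*

Lemmas 2 and 3 lead to our main upper bound.

**Theorem 4.** *For any graph sequence with dominating vector $z$ and any comparator $U$, `Landmark` satisfies*
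$$R_T(U)\le2\sqrt{ZT}+\frac{160N\Lambda\delta^2}{\eta}+2\eta T .$$
*In particular, if $\delta\le\nu$ and $\eta=\nu\sqrt{80N\Lambda/T}$, then $R_T(U)\le2\sqrt{ZT}+36\,\nu\sqrt{N\Lambda T}$.*

If all neighborhoods have at least $k$ members, the regret is $O\big(\sqrt{NT(1/k+\Delta^2\log_kN)}\big)$. When $k\ge N^c$ for a constant $c>0$, this is the rate of a fixed regular graph, although the network may be redrawn adversarially in every round.

### 3.2 Few Changes

When $S$ is small, it is cheaper to relearn the corrections after each change while keeping the shared models. In the algorithm `Restart`, each agent $j$ stores vectors $v_j,s_j,r_j$, initially zero. The active agent $i$ proposes $y_t=r_i+\sum_jw_j(v_j+s_j)$ and updates
$$v_j\leftarrow v_j-\eta_0\frac{w_j}{z_j}\tilde g_t,\qquad s_j\leftarrow s_j-\eta\frac{w_j}{z_j}\tilde g_t,\qquad r_i\leftarrow r_i-\eta\,\tilde g_t .$$
Agent $j$ resets $s_j$ to zero whenever its neighborhood changes. Before proposing, agent $i$ fetches the family $(\mathcal N_j(t))_{j\in\mathcal N_i(t)}$. It resets $r_i$ to zero if this family differs from the one at its previous activation.

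**Theorem 5.** *For any graph sequence with dominating vector $z$ and at most $S$ epochs, and any comparator $U$, `Restart` satisfies*
$$R_T(U)\le2\sqrt{ZT}+\frac{NS\Delta^2}{\eta}+2\eta T .$$
*For regular sequences with $z\equiv1/k$, the same holds with $\sigma_{\max}$ in place of $\Delta$.*

### 3.3 Lower Bounds

The next theorem shows that the linear growth in $S$ and the level at which it stops are both unavoidable.

**Theorem 6.** *Let $k\ge2$ divide $N$, and let $T\ge N\log_kN$, $S\ge1$, $d\ge1$ and $\nu\ge0$. Consider any algorithm, possibly using shared randomness and knowing all graphs and activations in advance. In each case below, there are a sequence of disjoint unions of $k$-cliques with at most $S$ epochs, a fixed sequence of activations and linear losses, and a comparator $U$ with the stated properties.*

1. *We have $\Delta\le\nu$, one set of $N/k$ agents dominates all the graphs, and*
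$$\mathbb E[R_T(U)]\ge\frac1{64}\sqrt{NT\min\big\{1,\ 1/k+\nu^2\min(S,\log_kN)\big\}} .$$
2. *Provided $N\ge2k^2$, we have $\sigma_{\max}\le\nu$ and*
$$\mathbb E[R_T(U)]\ge\frac1{64}\sqrt{NT\min\big\{1,\ 1/k+\nu^2\min(S,k\log_kN)\big\}} .$$

In both constructions, a task is built from one random contribution per epoch. Agents that are neighbors in an epoch agree on all contributions except the current one. Each epoch thus gives them something new to learn while their tasks stay close.

The extra factor $k$ in the second bound has a simple source. A neighborhood of variance $\nu^2$ can contain one outlier at distance about $\nu\sqrt k$, and a changing network can arrange for the active agent to be that outlier every time.

**Remark 1.** The loss is caused by communication alone. A learner allowed to keep the links of $G_1$ would retain the bound (1) on these instances. The proof also applies if all information is broadcast for free at the end of every epoch.

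## 4 AN ADAPTIVE VARIANT

Theorems 4 and 5 require a choice of algorithm and of $\eta$. We now make both choices online, at the cost of a constant factor.

Let `Solo` be the algorithm in which agent $i$ proposes a private vector $r_i$, initially zero, and updates $r_i\leftarrow r_i-\eta\tilde g_t$. We run copies of `Landmark`, `Restart` and `Solo` with the rates $\eta=2^n\eta_0$, for $0\le n\le\lceil\frac12\log_2(N/Z)\rceil$. Let $x_t^\lambda\in\mathcal X$ be the point played by copy $\lambda$.

Each agent $j$ keeps a distribution $q_j$ over the copies, initially proportional to $2^{-n}$. The active agent plays
$$x_t=\sum_jw_j\sum_\lambda q_j(\lambda)\,x_t^\lambda$$
and feeds the linear loss $\langle g_t,\cdot\rangle$ to every copy. It then multiplies each $q_j(\lambda)$ by $\exp\big(-\eta_0\frac{w_j}{z_j}\langle g_t,x_t^\lambda\rangle\big)$ and renormalizes. All of this takes one fetch and one send. We call the resulting algorithm `AdaLandmark`.

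**Theorem 7.** *For any graph sequence with dominating vector $z$ and at most $S$ epochs, and any comparator $U$, `AdaLandmark` satisfies*
$$R_T(U)\le16\sqrt{T\max\{Z,A\}},\qquad A=N\min\{1,\ 160\Lambda\delta^2,\ S\Delta^2\}.$$
*For regular sequences with $z\equiv1/k$, the term $S\sigma_{\max}^2$ may be added to the minimum.*

The minimax regret of a class of instances is the infimum over algorithms of the supremum of $\mathbb E[R_T(U)]$ over the graphs, activations, losses and comparators in the class.

**Corollary 8.** *Let $k\ge2$ divide $N$, let $T\ge N\log_kN$, and consider regular sequences with size $k$ and at most $S$ epochs. In every dimension, the minimax regret is within universal constant factors of*
$$\sqrt{NT\min\{1,\ 1/k+\nu^2\min(S,\log_kN)\}}\qquad\text{under }\Delta\le\nu,$$
$$\sqrt{NT\min\{1,\ 1/k+\nu^2\min(S,k\log_kN)\}}\qquad\text{under }\sigma_{\max}\le\nu,\text{ if }N\ge2k^2 .$$
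*The first formula also holds when regularity is replaced by a known common dominating set of size $N/k$. `AdaLandmark` attains these rates without knowing $S$ or $\nu$.*

For $S=1$, Theorem 7 recovers (1) without logarithmic factors.

## 5 CONCLUSION

We determined how far the guarantees of fetch-and-send multitask learning extend to changing networks. Each change costs one more copy of the similarity term. This continues for about $\log_kN$ changes under a distance assumption, and for about $k\log_kN$ changes under a variance assumption.

Three questions remain. First, `Landmark` exchanges up to $O(Nd)$ numbers per neighbor, against $O(d)$ in Achddou et al. (2024a), and we do not know whether short messages suffice. Second, our algorithms use the horizon $T$. Third, for $N<2k^2$ our upper bound in terms of $\sigma_{\max}$ remains valid, but we have not determined the minimax rate.

## A Technical Proofs (Results from Section 3)

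We begin with two standard facts.

**Verification of (4).** The vector $\tilde g_t$ is either $g_t$ or an orthogonal projection of it, so $\|\tilde g_t\|\le1$. In the second case of its definition, $\langle g_t,y_t-x_t\rangle\ge0$, which is the claim. In the first case $\tilde g_t\perp y_t$, so
$$\langle\tilde g_t,y_t-u\rangle=-\langle g_t,u\rangle+\langle g_t,x_t\rangle\langle x_t,u\rangle\ge\langle g_t,x_t-u\rangle,$$
because $\langle g_t,x_t\rangle<0$ and $\langle x_t,u\rangle\le1$.

**Gradient descent.** Let $\theta_1=0$ and $\theta_{t+1}=\theta_t-\beta\alpha_t\tilde g_t$, for scalars $\alpha_t$ and $\beta>0$. Expanding $\|\theta_{t+1}-\theta^*\|^2$ and telescoping gives, for any $\theta^*$,
$$\sum_t\alpha_t\langle\tilde g_t,\theta_t-\theta^*\rangle\le\frac{\|\theta^*\|^2}{2\beta}+\frac\beta2\sum_t\alpha_t^2 .\tag{8}$$

Inside sums over $t$, quantities such as $v_j$, $w_j$ and $\pi_j$ denote their values when the prediction of round $t$ is made.

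### A.1 Proof of Lemma 3

Consider a mixing step at agent $i$. Since $W_{ii}\ge m_i/2$, we have $p'_i\ge p_i/2$. For $j\ne i$,
$$p'_j=\Big(1-\frac{w_j}{2m_j}\Big)p_j+\frac{w_j}{2m_j}\,p_i .\tag{9}$$
Thus $m_jp'_j\ge w_jp_i/2$ for every $j$, including $j=i$. After the step, $\omega(j,a)\ge w_jp_i(a)/2$, and summing over $(j,a)$ gives $\rho\ge1/2$.

For the second claim, let $\mathcal H=\sum_jm_jH(p_j)$, where $H$ is the Shannon entropy in nats. It starts at 0 and changes only at mixing steps. Since $\sum_jm_j=2N$, it never exceeds $2N\ln N$. By (6) and the symmetry of $W$,
$$\mathcal H'-\mathcal H=\sum_{j,j'}W_{jj'}\,\mathrm{KL}(p_{j'}\|p'_j)\ge\frac12\sum_{j\ne i}w_j\,\mathrm{KL}(p_i\|p'_j),\tag{10}$$
where terms of zero weight are omitted.

Let $B=\{(j,a):m_jp_j(a)<w_jp_i(a)\}$, computed before the step. No pair in $B$ has $j=i$, because $m_i\ge1\ge w_i$. Outside $B$ we have $\omega(j,a)=w_jp_i(a)$. The step was triggered by $\rho<1/2$, so
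$$\sum_{(j,a)\in B}w_jp_i(a)>\frac12 .$$

Put $\kappa=1+N/Z\ge2$. Since $w_j\le z_j\le1$, we have $w_j/m_j\le z_j/(1+Nz_j/Z)\le1/\kappa$. By (9), every $(j,a)\in B$ satisfies
$$\frac{p'_j(a)}{p_i(a)}\le\frac{3w_j}{2m_j}\le\frac3{2\kappa}<1 .$$

The function $\psi(x)=x-1-\ln x$ is nonnegative, and it decreases on $(0,1]$. For any two distributions, $\mathrm{KL}(p\|q)\ge\sum_{a:p(a)>0}p(a)\,\psi\big(q(a)/p(a)\big)$. Applying this in (10) and keeping only the pairs in $B$,
$$\mathcal H'-\mathcal H\ge\frac14\,\psi\Big(\frac3{2\kappa}\Big)\ge\frac{\ln\kappa}{80}.$$
For the last inequality, $\psi(3/(2\kappa))-\frac1{20}\ln\kappa$ equals $\ln\frac43-\frac14-\frac{\ln2}{20}>0$ at $\kappa=2$. Its derivative $\frac{19}{20\kappa}-\frac3{2\kappa^2}$ is positive for $\kappa\ge2$.

The number of mixing steps is therefore at most $160N\ln N/\ln\kappa=160N\Lambda$. $\square$

### A.2 Proof of Theorem 4

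Since $\pi$ sums to one, identity (5) gives
$$y_t-u_{i_t}=\sum_j\pi_j(v_j-u_j)+\sum_{j,a}c_j(a)\,\varepsilon_j(a).\tag{11}$$
By Lemma 3, $\pi(j,a)\le2\min\{w_jp_i(a),m_jp_j(a)\}$. Consequently,
$$\pi_j\le2z_j,\qquad|c_j(a)|\le2m_jp_j(a),\qquad\sum_{j,a}|c_j(a)|\le2 .\tag{12}$$
For $j=i$, the middle inequality uses $c_i(a)\le2p_i(a)$ and $m_i\ge1$. We bound the contributions of the two terms of (11) separately.

**The models.** Apply (8) to each $v_j$ with $z_j>0$, taking $\beta=\eta_0/z_j$. By (12), $\sum_j\pi_j^2/z_j\le2$ in every round, so
$$\sum_t\Big\langle\tilde g_t,\sum_j\pi_j(v_j-u_j)\Big\rangle\le\frac Z{2\eta_0}+\eta_0T\le2\sqrt{ZT}.\tag{13}$$

**The differences.** Fix a round, and let $p$ denote the distributions after step 2. For families $h=(h_j(a))$ of vectors, write $\bar h_j=\sum_ap_j(a)h_j(a)$ and define the inner product
$$[h,h']=\sum_jm_j\Big(\sum_ap_j(a)\langle h_j(a),h'_j(a)\rangle+\langle\bar h_j,\bar h'_j\rangle\Big).$$
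Then $\Phi=[\varepsilon,\varepsilon]$.

Let $C_j=\sum_ac_j(a)$. The definition of $\phi$ gives $m_jp_j(a)\phi_j(a)=c_j(a)-\frac12C_jp_j(a)$ and $m_j\bar\phi_j=\frac12C_j$. The terms in $C_j$ cancel in the inner product, so for every $h$,
$$[\phi\,\tilde g_t,\,h]=\Big\langle\tilde g_t,\sum_{j,a}c_j(a)h_j(a)\Big\rangle .$$
Taking $h=\phi\,\tilde g_t$ and using (12),
$$[\phi\,\tilde g_t,\phi\,\tilde g_t]=\|\tilde g_t\|^2\sum_j\frac1{m_j}\Big(\sum_a\frac{c_j(a)^2}{p_j(a)}-\frac{C_j^2}2\Big)\le2\sum_{j,a}|c_j(a)|\le4 .$$

Step 5 replaces $\varepsilon$ by $\varepsilon-\eta\,\phi\,\tilde g_t$. If $\Phi^-$ and $\Phi^+$ are the values of $\Phi$ before and after this step, then
$$\Big\langle\tilde g_t,\sum_{j,a}c_j(a)\varepsilon_j(a)\Big\rangle\le\frac{\Phi^--\Phi^+}{2\eta}+2\eta .$$
The potential $\Phi$ starts at zero and is nonnegative. By Lemmas 2 and 3, the mixing steps increase it by at most $320N\Lambda\delta^2$ in total. Summing over the rounds,
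$$\sum_t\Big\langle\tilde g_t,\sum_{j,a}c_j(a)\varepsilon_j(a)\Big\rangle\le\frac{160N\Lambda\delta^2}\eta+2\eta T .$$
Together with (2), (4), (11) and (13), this proves the first claim. The second follows because $4\sqrt{80}<36$. $\square$

### A.3 Proof of Theorem 5

Let $b_j(t)=u_j$ for the first claim, and $b_j(t)=\bar u_j(t)$ for the second. Define the targets
$$s_j^*=b_j(t)-u_j,\qquad r_i^*=u_i-\sum_jw_{ij}(t)\,b_j(t).$$
With $i=i_t$, we have
$$y_t-u_i=\sum_jw_j(v_j-u_j)+\sum_jw_j(s_j-s_j^*)+(r_i-r_i^*).$$
Since $\sum_jw_j^2/z_j\le1$, the first term contributes at most $2\sqrt{ZT}$, as in (13).

The resets split the rounds in which $s_j$ or $r_i$ is used into runs. The target $s_j^*$ depends only on $\mathcal N_j(t)$, and $r_i^*$ depends only on $(\mathcal N_j(t))_{j\in\mathcal N_i(t)}$. Each target is therefore constant on each run. Apply (8) to every run, with $\beta=\eta/z_j$ for $s_j$ and $\beta=\eta$ for $r_i$. The second terms of (8) sum to at most $\eta T$.

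Each variable starts at most one run per epoch. By Jensen's inequality, the first terms of (8) for the runs starting in the epoch of round $t$ sum to at most
$$\frac1{2\eta}\Big(\sum_jz_j\|b_j(t)-u_j\|^2+\sum_{i,j}w_{ij}(t)\|u_i-b_j(t)\|^2\Big).$$
For the first claim, the expression in parentheses is at most $N\Delta^2$. For the second, adjacency is symmetric, so each of the two sums is at most
$$\frac1k\sum_j\sum_{i\in\mathcal N_j(t)}\|u_i-\bar u_j(t)\|^2\le N\sigma_{\max}^2 .$$
Summing over the epochs and using (2) and (4) completes the proof. $\square$

### A.4 Proof of Theorem 6

Both constructions are instances of one lemma. A *marked schedule* is a sequence of partitions of the agents into $k$-cliques, indexed by epochs $e$, together with marks $\mu_e(i)\in\{0,1,2,\dots\}$. The value 0 means *unmarked*. Any two distinct agents $i,j$ in the same clique of epoch $e$ must satisfy:

- **(a)** $\mu_e(i)\ne\mu_e(j)$, unless both are 0;
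- **(b)** $\mu_{e'}(i)=\mu_{e'}(j)$ for every $e'\ne e$.

**Lemma 9.** *Consider a marked schedule with $P$ marked pairs $(e,i)$, where $1\le P\le T$. Suppose that each agent is marked in at most $L$ epochs and that each clique contains at most $h$ marked agents. Let $0\le\tau\le L^{-1/2}$. For any algorithm, there are activations, linear losses and a comparator such that*
$$\Delta\le2\tau,\qquad\sigma_{\max}^2\le\frac{h\tau^2}{k-1},\qquad\mathbb E[R_T(U)]\ge\frac\tau5\sqrt{PT}.$$

*Proof.* We use only the first coordinate of $\mathbb R^d$. Let $n=\lfloor T/P\rfloor\ge T/(2P)$. Draw independent uniform signs $\xi_{e,\mu,r}$ for all epochs $e$, marks $\mu\ge1$ and $r\in[n]$. In epoch $e$, activate each marked agent $n$ times, in a fixed order. At its $r$-th activation, an agent with mark $\mu$ receives the loss $x\mapsto-\xi_{e,\mu,r}\,x$. Any remaining rounds use the last graph and zero losses.

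*The learner.* During an epoch, no message leaves a clique. A prediction therefore depends only on the algorithm's randomness, the signs of earlier epochs, and the signs already shown in the same clique. By (a), the current sign is not among these. The learner's expected loss is zero.

*The comparator.* Let $X_{e,\mu}=\sum_r\xi_{e,\mu,r}$, and let $\zeta_{e,\mu}$ be its sign, with ties broken by independent fair coins. Set $\zeta_{e,0}=0$ and
$$u_i=\sin\Big(\tau\sum_e\zeta_{e,\mu_e(i)}\Big).$$
By (b), within a clique of epoch $e$ these sums differ only in their $e$-th term. So there is a number $b$ such that $u_i=b$ for the unmarked members and $|u_i-b|\le\tau$ for the marked ones. Since the mean minimizes the sum of squared deviations, the bounds on $\Delta$ and $\sigma_{\max}$ hold for every realization.

*The regret.* Fix a marked pair $(e,i)$ with mark $\mu$, and write $u_i=\sin(\tau\zeta_{e,\mu}+Y)$. Here $Y$ is $\tau$ times a sum of at most $L-1$ independent uniform signs, and it is independent of $(X_{e,\mu},\zeta_{e,\mu})$. Thus $\mathbb E\sin Y=0$ and
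$$\mathbb E\cos Y\ge\cos^L\tau\ge1-L\tau^2/2\ge\tfrac12 .$$
Khintchine's inequality gives $\mathbb E|X_{e,\mu}|\ge\sqrt{n/2}$ (Cesa-Bianchi and Lugosi, 2006, Appendix A). Also $\sin\tau\ge5\tau/6$, because $\tau\le1$. Therefore
$$\mathbb E[X_{e,\mu}u_i]=\mathbb E|X_{e,\mu}|\cdot\sin\tau\cdot\mathbb E\cos Y\ge\frac{5\tau}{12}\sqrt{\frac n2}.$$
Summing over the $P$ pairs, the expected regret is at least $\frac{5\tau}{24}\sqrt{PT}\ge\frac\tau5\sqrt{PT}$. Some realization of the signs and coins attains at least this average. $\square$

We now give three instances.

**The term $1/k$.** Keep one partition into $N/k$ cliques throughout. Activate one agent per clique $n=\lfloor Tk/N\rfloor$ times, with losses $x\mapsto-\xi x$ for independent uniform signs $\xi$, and pad with zero losses. Give all members of a clique the best comparator for its active agent. Then $\Delta=\sigma_{\max}=0$, and the active agents form a dominating set. The expected regret is at least
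$$\frac Nk\sqrt{\frac n2}\ge\frac12\sqrt{NT/k}.\tag{14}$$

**Distance constraint.** Let $L=\min(S,\lfloor\log_kN\rfloor)\ge\frac12\min(S,\log_kN)$. Form $\lfloor N/k^L\rfloor$ disjoint copies of $[k]^L$, which cover at least $N/2$ agents. The number of remaining agents is a multiple of $k$. They stay unmarked in fixed cliques.

In epoch $l\in[L]$, the clique of $\alpha\in[k]^L$ is obtained by letting $\alpha_l$ range over $[k]$, and the mark of $\alpha$ is $\alpha_l$. Conditions (a) and (b) hold, and $LN/2\le P\le LN\le T$. The words with $\sum_l\alpha_l\equiv0\pmod k$, together with one agent from each remaining clique, form a common dominating set of size $N/k$.

Lemma 9 with $\tau=\min(L^{-1/2},\nu/2)$ gives $\Delta\le\nu$ and expected regret at least
$$\sqrt{\frac{NT}{50}\min\Big\{1,\frac{L\nu^2}4\Big\}}\ \ge\ \sqrt{\frac{NT}{400}\min\big\{1,\ \nu^2\min(S,\log_kN)\big\}} .\tag{15}$$

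**Variance constraint.** Assume $N\ge2k^2$, and let $L_0=\lfloor\log_{2k}(N/k)\rfloor\ge1$. Then $N<k(2k)^{L_0+1}\le k^{5L_0}$, so $\frac15\log_kN\le L_0\le\log_kN$. Set
$$q=\min(S,k),\qquad L=\min(L_0,\lfloor S/q\rfloor).$$
If $S\le k$, then $Lq=S$. Otherwise $Lq\ge\min(kL_0,S/2)$. In both cases,
$$\tfrac15\min(S,k\log_kN)\le Lq\le S .$$

Split $[k]$ into $q$ nonempty blocks $B_1,\dots,B_q$, each of size at most $h=\lceil k/q\rceil\le2k/q$. Pad each block to size $k$ by setting
$$\Sigma_b=B_b\cup\{k+1,\dots,2k-|B_b|\}\subset[2k].$$
Form as many disjoint copies of $[2k]^L\times[k]$ as possible. They cover at least $N/2$ agents, and the others stay unmarked in fixed cliques.

The epochs are the pairs $(l,b)\in[L]\times[q]$. In epoch $(l,b)$, agent $(\alpha,c)$ is treated as follows.

- If $\alpha_l\in\Sigma_b$, its clique is obtained by letting $\alpha_l$ range over $\Sigma_b$.
- Otherwise, its clique is obtained by letting $c$ range over $[k]$.
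- Its mark is $\alpha_l$ if $\alpha_l\in B_b$, and 0 otherwise.

A clique of the first kind has at most $h$ marked agents, and their marks are distinct. Its members agree in all coordinates other than $l$. They are all unmarked in the epochs $(l,b')$ with $b'\ne b$, because $\Sigma_b\cap B_{b'}=\emptyset$. In a clique of the second kind, all members are unmarked and share the word $\alpha$. So (a) and (b) hold.

For each $l$, exactly half of the agents in each copy are marked, each in one epoch. Thus every agent is marked at most $L$ times, and $LN/4\le P\le T$. Since $h/(k-1)\le4/q$, Lemma 9 with $\tau^2=\min(1/L,\,q\nu^2/4)$ gives $\sigma_{\max}\le\nu$ and expected regret at least
$$\sqrt{\frac{NT}{100}\min\Big\{1,\frac{Lq\nu^2}4\Big\}}\ \ge\ \sqrt{\frac{NT}{2000}\min\big\{1,\ \nu^2\min(S,k\log_kN)\big\}} .\tag{16}$$

**Conclusion.** For each claim, use whichever is larger of (14) and the corresponding bound (15) or (16). For $x\ge0$, we have $\max\{1/k,\min(1,x)\}\ge\frac12\min\{1,1/k+x\}$. Since $\sqrt{4000}<64$, both claims follow. $\square$

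## B Technical Proofs (Results from Section 4)

### B.1 Proof of Theorem 7

By (4) and (8), the right-hand side of (2) for `Solo` is at most $N/(2\eta)+\eta T/2$. Combining this with Theorems 4 and 5, one of the three algorithms has the bound $2\sqrt{ZT}+A/\eta+2\eta T$ for every $\eta$.

Let $n\ge0$ be the smallest integer with $4^nZ\ge A$. It lies in the grid because $A\le N$, and it satisfies $2^n\sqrt Z\le2\sqrt{\max\{Z,A\}}$. The copy $\lambda^*$ of that algorithm with rate $2^n\eta_0$ satisfies
$$\sum_t\langle g_t,x_t^{\lambda^*}-u_{i_t}\rangle\le5\cdot2^n\sqrt{ZT}.$$

We use the standard bound for exponential weights, which follows from Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, Chapter 2). With rate $\beta$ and round-$t$ losses in $[-\alpha_t,\alpha_t]$, the regret against an expert of prior weight $q_0$ is at most $\frac1\beta\ln\frac1{q_0}+\frac\beta2\sum_t\alpha_t^2$.

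An agent $j$ with $z_j>0$ runs this algorithm with $\beta=\eta_0/z_j$ on the losses $w_j\langle g_t,x_t^\lambda\rangle\in[-w_j,w_j]$. The prior weight of $\lambda^*$ is at least $2^{-n}/6$. Summing over $j$ and using $\sum_jw_j^2/z_j\le1$,
$$\sum_t\langle g_t,x_t-x_t^{\lambda^*}\rangle\le\frac{Z\ln(6\cdot2^n)}{\eta_0}+\frac{\eta_0T}2\le3\cdot2^n\sqrt{ZT}.$$
Adding the two bounds gives $R_T(U)\le8\cdot2^n\sqrt{ZT}\le16\sqrt{T\max\{Z,A\}}$. $\square$

### B.2 Proof of Corollary 8

The lower bounds are Theorem 6. For the upper bounds, apply Theorem 7 with $z\equiv1/k$, or with the indicator of the dominating set. In both cases $Z=N/k$ and $\Lambda\le\log_kN$.

Under $\Delta\le\nu$, we have $\delta\le\nu$, so $A\le160N\min\{1,\nu^2\min(S,\log_kN)\}$. Under $\sigma_{\max}\le\nu$, inequality (3) gives $\delta^2\le k\nu^2$, so $A\le160N\min\{1,\nu^2\min(S,k\log_kN)\}$. Substituting these into Theorem 7 gives the stated rates. $\square$
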